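\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Optimal Growth of the Eavesdropper's Expected Error under Transmission Scheduling for Remote Estimation of Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends local state estimates of an unstable linear system to a remote estimator, and an eavesdropper listens. The two links drop packets in an independent and i.i.d.\ manner, and transmissions are scheduled from link feedback, without reference to the measurements. If the legitimate reception probability exceeds its critical value, scheduling is known to be able to make the eavesdropper's expected error diverge while that of the remote estimator stays bounded. This paper finds the fastest possible divergence. For any fixed budget on the remote estimator's average error above that of always transmitting, the largest average expected eavesdropper error over a long horizon $K$ is, up to constant factors,
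$K^{(d-1)/2}\exp(rK-2\sqrt{rBK})$.
Here $K^de^{rK}$ is the order of the open loop error. The constant $B$ is explicit, and is strictly smaller when the scheduler knows the eavesdropper's error covariance. In the infinite horizon, one randomized policy attains this growth up to a polynomial factor, while the remote estimator's excess expected error, summed over all time, is arbitrarily small. When the eavesdropper's covariance is unknown, the policy need not depend on the eavesdropping probability. When it is known, a deterministic stationary policy with a parabolic threshold attains the optimal growth up to a polynomial factor, at an arbitrarily small cost per step.
\end{abstract}

\section{Introduction}
Wireless sensor data can be picked up by receivers for which it was not intended. When a sensor cannot encode or encrypt its packets, it can still choose when to send them. It is therefore of interest to know how much protection the choice of transmission times can give.

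For unstable systems, Tsiamis, Gatsis and Pappas \cite{TGP1} proposed keeping the legitimate expected error bounded while making the eavesdropper's expected error unbounded. They achieved this by withholding measurements at random, when the legitimate link is the better of the two. Leong, Quevedo, Dolz and Dey \cite[Theorem III.4]{LQDD}, see also \cite{LQDD2}, showed that with feedback and local state estimates it can be achieved for every eavesdropping probability below one. Their policy transmits once the remote error covariance reaches a fixed threshold. Lu, Quevedo, Gupta and Dey \cite[Proposition 4]{LQGD} reached the same conclusion within a class of randomized covariance-based policies, and studied attacks on the scheduler. Related work deals with optimal event triggered scheduling \cite{LLQ}, information leakage \cite{LQDD3}, and criteria based on age or reconstruction accuracy \cite{CWMP,LP}.

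The results of \cite{TGP1,LQDD,LQGD} establish divergence, but do not determine how fast it can be. Their policies also degrade the remote estimator, and in \cite{LQDD} the threshold used grows without bound as the eavesdropping probability approaches one. Stronger guarantees are available when the content of the packets may be changed \cite{Wiese,TGP2,HLSS}. In particular, the codes of \cite{TGP2} leave the legitimate estimator optimal and make the eavesdropper's error grow at the open loop rate almost surely, and \cite{HLSS} obtains exponential divergence by partial encryption.

In this paper we keep the uncoded model of \cite{LQDD} and optimize over all of its scheduling policies, including randomized and history dependent ones. We show that the expected eavesdropper error can reach the open loop exponent with no loss in the remote estimator's long run average error. It must, however, fall short of the open loop error by a factor $\exp(-2\sqrt{rBK})$, and we determine the constant $B$.

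\emph{Summary of contributions}: For unstable systems, independent i.i.d.\ links, a reception probability above the critical value, and any eavesdropping probability in $(0,1)$, we prove the following.
\begin{itemize}
\item Under a fixed error budget at the remote estimator, above the cost of always transmitting, the largest expected eavesdropper error over a long finite horizon is determined up to constant factors (Theorem \ref{thm:finite}). This is done both when the eavesdropper's error covariance is known to the scheduler and when it is not.
\item In the infinite horizon, a single randomized policy is within a polynomial factor of this optimum at all large horizons. Its total excess cost at the remote estimator is arbitrarily small (Theorem \ref{thm:infinite}).
\item When the eavesdropper's covariance is known, an explicit deterministic stationary threshold policy is within a polynomial factor of the optimum, with arbitrarily small excess cost per step (Theorem \ref{thm:parabola}).
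\item When it is unknown, the optimal growth is strictly slower, but can be attained up to a polynomial factor without knowing the eavesdropping probability (Theorem \ref{thm:universal}).
\end{itemize}
As in \cite{LQDD}, our lower bounds come from the event that the eavesdropper misses every packet. We estimate its probability by the exponential change of measure of large deviations theory \cite{DZ}. The upper bound rests on H\"older's inequality with exponents that vary from one delivery to the next. Its final step bounds an expected maximum of likelihood ratios, a quantity familiar from universal coding \cite{Shtarkov}.

Section \ref{sec:model} gives the model. Section \ref{sec:growth} derives the optimal growth. Sections \ref{sec:known} and \ref{sec:unknown} give further results for known and unknown eavesdropper covariance respectively. Section \ref{sec:num} evaluates an example and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

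\section{System Model}
\label{sec:model}
We use the model of \cite{LQDD}. The process and the measurements are
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
where $\{w_k\}$ and $\{v_k\}$ are independent white zero mean Gaussian sequences with covariances $Q>0$ and $R>0$, and $(A,C)$ is detectable. The sensor runs a steady state Kalman filter with posterior error covariance $\bar P>0$.

The local estimate is transmitted at time $k\ge1$ if $\nu_k=1$, and the sensor is silent if $\nu_k=0$. A transmission is \emph{delivered} to the remote estimator if $\gamma_k=1$, and is overheard if $\gamma_{e,k}=1$. The sequences $\{\gamma_k\}$ and $\{\gamma_{e,k}\}$ are i.i.d.\ Bernoulli with means $\lambda\in(0,1)$ and $\lambda_e\in(0,1)$. They are independent of each other and of the process and measurements.

A \emph{policy} chooses $\nu_k$ as a function of $k$, of an independent random seed, and of the feedback from times $l<k$. There are two cases:
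\begin{itemize}
\item in the \emph{known case} the feedback is $(\nu_l\gamma_l,\nu_l\gamma_{e,l})$, so that the scheduler can compute the eavesdropper's error covariance;
\item in the \emph{unknown case} the feedback is $\nu_l\gamma_l$ only.
\end{itemize}
These classes contain the policies of Sections III and IV of \cite{LQDD} respectively.

Define the ages $a_k$ and $a_{e,k}$ by $a_0=a_{e,0}=0$ and
\[
a_k=(1-\nu_k\gamma_k)(a_{k-1}+1),\qquad a_{e,k}=(1-\nu_k\gamma_{e,k})(a_{e,k-1}+1).
\]
Both receivers start with error covariance $\bar P$. Since the decisions are independent of the process and measurements, their error covariances are \cite[Section II]{LQDD}
\[
P_{k|k}=f^{a_k}(\bar P),\qquad P_{e,k|k}=f^{a_{e,k}}(\bar P),\qquad f(X)\triangleq AXA^T+Q,
\]
and $\bar P\le f(\bar P)\le f^2(\bar P)\le\cdots$.

Let $\rho$ be the spectral radius of $A$. \emph{Throughout the paper} we make the assumptions of \cite[Theorem III.4]{LQDD}:
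\begin{equation}
\label{eq:assume}
\rho>1,\qquad \lambda>1-\rho^{-2}.
\end{equation}
Logarithms are natural. We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities that hold up to positive constant factors. Unless stated otherwise, these factors and those in $O(\cdot)$ depend only on $A,C,Q,R,\lambda,\lambda_e$.

Put $r\triangleq2\log\rho$. Let $d\triangleq2(n_J-1)$, where $n_J$ is the size of the largest Jordan block of $A$ with eigenvalue of modulus $\rho$. The Jordan form gives $\|A^n\|^2\asymp(n+1)^de^{rn}$. Since $\bar P>0$ and $Q>0$,
\begin{equation}
\label{eq:h}
h(n)\triangleq\tr f^n(\bar P)=\tr\Big(A^n\bar P(A^n)^T+\sum_{i=0}^{n-1}A^iQ(A^i)^T\Big)\asymp(n+1)^de^{rn}.
\end{equation}

Performance is measured by
\[
J(K)\triangleq\frac1K\sum_{k=1}^K\tr\E[P_{k|k}],\qquad J_e(K)\triangleq\frac1K\sum_{k=1}^K\tr\E[P_{e,k|k}].
\]
Let $a_k^\circ$ be the remote estimator's age when the sensor always transmits. Then $a_k^\circ\le a_k$ for every policy, and $\E[h(a_k^\circ)]$ increases to
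\[
J^\circ\triangleq\lambda\sum_{n\ge0}(1-\lambda)^nh(n),
\]
which is finite by (\ref{eq:assume}). Thus $J^\circ$ is the best long run average error when secrecy is ignored. The \emph{total excess cost} of a policy is
\[
\Delta\triangleq\sum_{k=1}^\infty\E[h(a_k)-h(a_k^\circ)],
\]
and $J(K)\le J^\circ+\Delta/K$.

\section{Optimal Growth of the Eavesdropper Error Covariance}
\label{sec:growth}
This section treats the known and unknown cases together. We first introduce the constant $B$ through which they differ, and then consider the finite and the infinite horizon.

\subsection{Transmission Cycles}
Fix a time $s\ge0$ and a policy that transmits infinitely often. Let $T_0=s$, and let $T_1<T_2<\cdots$ be the delivery times after $s$. The $j$-th \emph{cycle} is the interval $(T_{j-1},T_j]$. Let $N_j$ be the number of transmissions in it, and let $I_j$ be the indicator that the eavesdropper misses all of them.

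Each decision is made before the outcome of the transmission. Hence the outcomes of the successive transmissions after $s$ are i.i.d., and independent of the seed and of the past, whatever the policy. It follows that the pairs $(N_j,I_j)$ are i.i.d., that $N_j$ is geometric with mean $1/\lambda$, and that
\[
\Pb(I_j=1)=q\triangleq\frac{\lambda(1-\lambda_e)}{1-(1-\lambda)(1-\lambda_e)}.
\]
We write $b\triangleq-\log q>0$.

Let $\mathcal F_j$ be generated by the seed, the link history up to time $s$, and the feedback in cycles $1,\dots,j$. Define
\[
Z_j\triangleq\begin{cases}I_j,&\text{known case},\\(1-\lambda_e)^{N_j},&\text{unknown case}.\end{cases}
\]
The $Z_j$ are i.i.d.\ copies of a nonconstant variable $Z\in[0,1]$ with mean $q$. Both $T_j$ and $Z_j$ are $\mathcal F_j$-measurable, $(Z_i)_{i>j}$ is independent of $\mathcal F_j$, and $\E[I_1\cdots I_j\mid\mathcal F_j]=Z_1\cdots Z_j$.

For $n\ge1$, the stopping time $\mu\triangleq\min\{j:T_j>s+n\}$ is at most $n+1$, and
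\begin{equation}
\label{eq:miss}
\E[Z_1\cdots Z_\mu]=q\,\Pb(a_{e,s+n}\ge n).
\end{equation}
Indeed, both sides equal the probability that nothing is overheard in $(s,s+n]$, nor from then up to and including the next delivery.

For $p\ge1$ and $u\in(0,1]$ define
\[
\psi(p)\triangleq\log\E[Z^p],\qquad D_p(z)\triangleq z^pe^{-\psi(p)},\qquad g(u)\triangleq-u\,\psi(1/u),\qquad B\triangleq\int_0^1g(u)\,du.
\]
Evaluating $\psi$ gives
\begin{equation}
\label{eq:B}
B=\begin{cases}
\dfrac b2,&\text{known case},\\[2mm]
\displaystyle\log\frac1{1-\lambda_e}+\int_0^1u\log\frac{1-(1-\lambda)(1-\lambda_e)^{1/u}}{\lambda}\,du,&\text{unknown case}.
\end{cases}
\end{equation}
We call the law with density $D_p$ relative to the law of $Z$ the \emph{$p$-tilted law}.

\begin{lemma}
\label{lem:Z}
In both cases, for all $p\ge1$:
\\(i) $D_p(Z)\le1/(\lambda q)$ and $0\le p^2\psi''(p)\le\lambda^{-2}$.
\\(ii) $g$ extends continuously to $[0,1]$, with $g(0)\ge0$ and $g(1)=b$. Its derivative is nonincreasing, takes values in $[0,-\log(\lambda q)]$, and satisfies $g'(1/p)=\E[D_p(Z)\log D_p(Z)]$.
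\\(iii) The $p$-tilted law has mean at least $q+2\eta$, where $\eta\triangleq\operatorname{Var}(Z)/(2q)>0$.
\end{lemma}

\begin{proof}
In the known case $\psi\equiv-b$, $D_p(Z)=Z/q$ and $g(u)=bu$, which gives (i) and (ii).

In the unknown case put $\beta=-\log(1-\lambda_e)$. The largest value of $Z$ is $e^{-\beta}$ and has probability $\lambda$. Hence $D_p(Z)\le1/\lambda$ and $g(u)\to\beta$ as $u\to0$. Under the $p$-tilted law, the number of transmissions is geometric with failure probability $\vartheta=(1-\lambda)e^{-\beta p}$. So
\[
p^2\psi''(p)=\frac{(\beta p)^2\vartheta}{(1-\vartheta)^2}\le\lambda^{-2}.
\]
Next, $g'(1/p)=p\psi'(p)-\psi(p)=\E[D_p(Z)\log D_p(Z)]$. This is a relative entropy, so it is nonnegative, and it is at most $-\log\lambda$. Its derivative in $p$ is $p\psi''(p)\ge0$. This proves (i) and (ii).

For (iii), convexity of $\psi$ shows that the tilted mean $e^{\psi(p+1)-\psi(p)}$ is at least $e^{\psi(2)-\psi(1)}=q+2\eta$.
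\end{proof}

\subsection{Finite Horizon}
Define
\[
H(n)\triangleq n^{-(d+1)/2}e^{-2\sqrt{rBn}},\qquad \Gamma(n)\triangleq n^{(d-1)/2}e^{rn-2\sqrt{rBn}},
\]
so that $\Gamma(n)\asymp h(n)H(n)$. The next two lemmas show that $H(n)$ is the rate at which error at the remote estimator can be exchanged for probability that the eavesdropper hears nothing for $n$ steps.

\begin{lemma}
\label{lem:upper}
For every policy, every $s\ge0$ and every $n\ge1$,
\[
\Pb(a_{e,s+n}\ge n)\lesssim H(n)\sum_{k=s}^{s+n}\tr\E[P_{k|k}].
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{lemma}
\label{lem:lower}
There is a $K_0\ge2$ such that, for every $K\ge K_0$, there are a deterministic policy $\pi_K$ and a number $\Lambda_K\ge K^2$ for which
\[
\Delta\le\Lambda_K,\qquad \Pb(a_{e,K}=K)\gtrsim\Lambda_KH(K).
\]
Both $K_0$ and the implied constant can be chosen uniformly for $\lambda_e$ in compact subsets of $(0,1)$.
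\end{lemma}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{theorem}
\label{thm:finite}
Assume (\ref{eq:assume}), and consider either case, with $B$ given by (\ref{eq:B}).
\\(i) For every policy and every $K\ge1$, we have $J_e(K)\lesssim\Gamma(K)J(K)$.
\\(ii) For every $\bar J>J^\circ$ and all sufficiently large $K$,
\[
(\bar J-J^\circ)\,\Gamma(K)\;\lesssim\;\sup\{J_e(K):J(K)\le\bar J\}\;\lesssim\;\bar J\,\Gamma(K),
\]
where the supremum is over all policies.
\end{theorem}

\begin{proof}
(i) Since $h(0)\le J(K)$, we have $\sum_{k=0}^K\tr\E[P_{k|k}]\le2KJ(K)$. For $1\le k\le K$, Lemma \ref{lem:upper} then gives
\[
\tr\E[P_{e,k|k}]\le h(0)+\sum_{n=1}^kh(n)\Pb(a_{e,k}\ge n)\lesssim KJ(K)\sum_{n=1}^k\Gamma(n).
\]
As $\Gamma(n+1)/\Gamma(n)\to e^r>1$, we have $\sum_{k=1}^K\sum_{n=1}^k\Gamma(n)\lesssim\Gamma(K)$. Averaging over $k$ proves (i).

(ii) The upper bound follows from (i). For the lower bound, use $\pi_K$ with probability $K(\bar J-J^\circ)/\Lambda_K$, which is at most one for large $K$, and otherwise always transmit. Then $\Delta\le K(\bar J-J^\circ)$, so $J(K)\le\bar J$. Moreover,
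\begin{equation}
\label{eq:Jelower}
J_e(K)\ge\frac{h(K)}K\,\Pb(a_{e,K}=K),
\end{equation}
and by Lemma \ref{lem:lower} the right hand side is $\gtrsim(\bar J-J^\circ)\Gamma(K)$.
\end{proof}

\subsection{Infinite Horizon}
We now ask for one policy that serves all horizons. The following theorem strengthens \cite[Theorem III.4]{LQDD} under the same assumptions on the system and the links.

\begin{theorem}
\label{thm:infinite}
Assume (\ref{eq:assume}), and consider either case.
\\(i) Every policy with $\limsup_KJ(K)<\infty$ has $\limsup_KJ_e(K)/\Gamma(K)<\infty$.
\\(ii) For every $\epsilon\in(0,1]$ there is a randomized policy with $\Delta\le\epsilon$ and $J_e(K)\gtrsim\epsilon K^{-3}\Gamma(K)$ for all $K\ge K_0$. For this policy,
\begin{equation}
\label{eq:law}
\lim_{k\to\infty}\tr\E[P_{k|k}]=J^\circ,\qquad \log J_e(K)=rK-2\sqrt{rBK}+O(\log K)\quad\text{as }K\to\infty.
\end{equation}
\end{theorem}

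\begin{proof}
Part (i) follows from Theorem \ref{thm:finite}(i). For (ii), select $\pi_K$ at time $0$ with probability $\epsilon/(K^2\Lambda_K)$, for each $K\ge K_0$. With the remaining probability, always transmit. Then $\Delta\le\epsilon\sum_{K\ge2}K^{-2}\le\epsilon$, and $\Pb(a_{e,K}=K)\gtrsim\epsilon K^{-2}H(K)$. The lower bound now follows from (\ref{eq:Jelower}). The terms of the series $\Delta$ tend to zero, which gives the first statement in (\ref{eq:law}). The second follows by combining the lower bound with (i).
\end{proof}

\begin{remark}
In the schemes of \cite{TGP1}, \cite[Theorem III.4]{LQDD} and \cite[Proposition 4]{LQGD} (with reliable acknowledgements), the probability of transmitting at time $k$ is a fixed function of $a_{k-1}$. In the present model, every such policy with bounded $J(K)$ is worse than (\ref{eq:law}) by an exponential factor.

To see this, note that the times between deliveries are i.i.d.\ copies of some $L$. Boundedness of $J(K)$ forces the chain $a_k$ to be positive recurrent, with stationary law $\Pb(L>i)/\E[L]$. Fatou's lemma and (\ref{eq:h}) then give $\E[e^{rL}]<\infty$. If $a_{e,k}\ge n$, then either the eavesdropper has missed at least $\delta n$ packets in $(k-n,k]$, or some $\lceil\delta n\rceil$ consecutive cycles starting before $k$ last at least $n$ steps. Thus
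\[
\Pb(a_{e,k}\ge n)\le(1-\lambda_e)^{\delta n}+ke^{-rn}\big(\E[e^{rL}]\big)^{\delta n+1}.
\]
Taking $\delta>0$ small gives $\limsup_KK^{-1}\log J_e(K)<r$.
\end{remark}

\begin{remark}
As in \cite{LQDD}, the guarantees concern expected errors, and these are driven by rare events. This cannot be avoided in the present model. If $J(K)$ is bounded, Lemma \ref{lem:upper} with $n=\lceil4(\log k)^2/(rB)\rceil$ and the Borel--Cantelli lemma show that, almost surely, $a_{e,k}\le4(\log k)^2/(rB)$ for all large $k$. Scheduling therefore cannot reproduce the almost sure exponential growth obtained by coding in \cite{TGP2}.
\end{remark}

\section{Eavesdropper Error Covariance Known at the Scheduler}
\label{sec:known}
The policy of Theorem \ref{thm:infinite} is randomized and time varying. In the known case neither feature is needed, if a small cost per step is accepted. Consider the policy
\begin{equation}
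\label{eq:parabola}
\nu_k=\begin{cases}1,&\text{if }a_{k-1}\ge\sigma\sqrt{a_{e,k-1}}-\theta,\\0,&\text{otherwise},\end{cases}
\qquad\sigma\triangleq\sqrt{2b/r},
\end{equation}
with parameter $\theta>0$. The matrices $f^n(\bar P)$ are unbounded and hence distinct, so each age is determined by the corresponding covariance. Thus (\ref{eq:parabola}) is a threshold rule in each of $P_{k-1|k-1}$ and $P_{e,k-1|k-1}$, of the type studied in \cite{LQDD}. Its switching curve is a parabola in the two ages.

\begin{theorem}
\label{thm:parabola}
Assume (\ref{eq:assume}), and consider the known case. There is a $\theta_0$ such that, for every $\theta\ge\theta_0$, the policy (\ref{eq:parabola}) satisfies
\[
\sup_k\tr\E[P_{k|k}]\le J^\circ+O(e^{-r\theta})
\]
and
\[
\log J_e(K)=rK-\sqrt{2rbK}+O(\log K)\quad\text{as }K\to\infty.
\]
Only the constant in $O(\log K)$ depends on $\theta$.
\end{theorem}
\begin{proof}
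See Appendix \ref{app:parabola}.
\end{proof}

Since $\sqrt{2rbK}=2\sqrt{rBK}$ in the known case, Theorem \ref{thm:infinite}(i) shows that no policy with bounded $J(K)$ improves on (\ref{eq:parabola}) by more than a polynomial factor.

\section{Eavesdropper Error Covariance Unknown at the Scheduler}
\label{sec:unknown}
In the unknown case, $g$ is concave with $g(0)=-\log(1-\lambda_e)$ and $g(1)=b$. Therefore
\[
B\ge\frac b2+\frac12\log\frac1{1-\lambda_e}>\frac b2.
\]
By Theorem \ref{thm:finite}, not observing the eavesdropper leaves the exponent $r$ unchanged, but costs a factor that is exponential in $\sqrt K$. Not knowing $\lambda_e$ either costs at most a further polynomial factor, as we now show.

\begin{theorem}
\label{thm:universal}
Assume (\ref{eq:assume}), and consider the unknown case. For every $\epsilon\in(0,1]$ there is a randomized policy, not depending on $\lambda_e$, which has $\Delta\le\epsilon$ and satisfies (\ref{eq:law}) for every $\lambda_e\in(0,1)$.
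\end{theorem}

\begin{proof}
For $1\le i<K$, let $\pi_{K,i}$ and $\Lambda_{K,i}$ be given by Lemma \ref{lem:lower} for the eavesdropping probability $i/K$, whenever $K\ge K_0(i/K)$. Here $K_0(\cdot)$ is chosen to be bounded on compact subsets of $(0,1)$. Select $\pi_{K,i}$ with probability $\epsilon/(K^3\Lambda_{K,i})$, and with the remaining probability always transmit. The law of the decisions and deliveries does not depend on the true $\lambda_e$, so $\Delta\le\epsilon\sum_{K\ge2}K^{-2}\le\epsilon$.

Fix $\lambda_e$ and take $i=\lceil K\lambda_e\rceil$. Then $\pi_{K,i}$ is defined for all large $K$. Under a fixed policy,
\[
\Pb(a_{e,K}=K)=\E[(1-\lambda_e)^{\nu_1+\cdots+\nu_K}]
\]
is nonincreasing in $\lambda_e$. So the bound of Lemma \ref{lem:lower}, with $H(K)$ evaluated at $i/K$, also holds at $\lambda_e$.

With $\beta=-\log(1-\lambda_e)$, differentiation gives
\[
\frac{\partial g(u)}{\partial\beta}=\frac1{1-(1-\lambda)e^{-\beta/u}}\in[1,1/\lambda].
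\]
Hence the values of $B$ at $i/K$ and at $\lambda_e$ differ by $O(1/K)$, and the two values of $H(K)$ differ by a bounded factor. By (\ref{eq:Jelower}), $J_e(K)\gtrsim\epsilon K^{-4}\Gamma(K)$ for large $K$. We conclude as in Theorem \ref{thm:infinite}.
\end{proof}

\section{Numerical Studies}
\label{sec:num}
We evaluate the constants for the example of \cite{LQDD}:
\[
A=\begin{bmatrix}1.2&0.2\\0.3&0.8\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad Q=I,\quad R=1,\quad\lambda=0.6.
\]
Here $\rho=1+\sqrt{0.1}$, $r\approx0.55$, $d=0$ and $J^\circ\approx4.49$. Table \ref{tab} is computed from (\ref{eq:B}) and (\ref{eq:parabola}).

\begin{table}[h]
\caption{Constants in the optimal growth law}
\label{tab}
\centering
\begin{tabular}{|c||c|c|c||c|c|}\hline
&\multicolumn{3}{c||}{Known case}&\multicolumn{2}{c|}{Unknown case}\\\hline
$\lambda_e$&$B$&$2\sqrt{rB}$&$\sigma$&$B$&$2\sqrt{rB}$\\\hline\hline
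0.6&0.63&1.17&2.14&1.12&1.57\\\hline
0.8&1.02&1.50&2.72&1.84&2.01\\\hline
\end{tabular}
\end{table}

The policy of \cite{LQDD} transmits when $a_{k-1}\ge t$. Its sufficient condition for divergence first holds at $t=2$ for $\lambda_e=0.6$, and at $t=3$ for $\lambda_e=0.8$. The simulated errors at the remote estimator reported there are $7.53$ and $10.67$. That policy transmits at least once in every $t+1$ steps, so its growth exponent is at most $r+\log(1-\lambda_e)/(t+1)$, which is below $0.25$ and $0.15$ respectively. The policy of Theorem \ref{thm:universal} has limiting error $4.49$ and exponent $0.55$ for both values of $\lambda_e$.

\section{Conclusion}
\label{sec:concl}
For unstable systems with independent i.i.d.\ links and a reception probability above the critical value, we have determined how fast the scheduling of local state estimates can make the expected eavesdropper error grow. The open loop exponent is attainable without increasing the remote estimator's long run average error. The link probabilities and the scheduler's knowledge of the eavesdropper first enter through a term of order $\sqrt K$ in the exponent, whose coefficient we have found. Markovian packet drops, transmission of raw measurements, and schedules that depend on the measurements are not covered here and are natural next steps.

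\begin{appendix}

\subsection{Proof of Lemma \ref{lem:upper}}
\label{app:upper}
Let $S\triangleq\sum_{k=s}^{s+n}\E[h(a_k)]$. Since $S\ge h(0)>0$, we may assume that $n$ exceeds a suitable constant. We may also let the policy always transmit after time $s+n$, as this changes neither side of the inequality. By (\ref{eq:miss}), it suffices to show that $M\triangleq Z_1\cdots Z_\mu$ satisfies $\E[M]\lesssim H(n)S$.

For $j\le\mu$ put $\ell_j\triangleq\min(T_j,s+n+1)-T_{j-1}\ge1$ and $X_j\triangleq e^{r\ell_j}$. For $j>\mu$ put $\ell_j=X_j=0$. These variables are $\mathcal F_j$-measurable, and $\sum_j\ell_j=n+1$. For $j\le\mu$, the times $T_{j-1}+\ell_j-1$ are distinct and lie in $[s,s+n]$, and the remote estimator's age at the $j$-th of them is at least $\ell_j-1$. By (\ref{eq:h}),
\begin{equation}
\label{eq:budget}
\sum_j\E[X_j]\le\sum_j\E[\ell_j^dX_j]\lesssim S.
\end{equation}

\emph{Step 1: A pathwise bound.} For $i\ge2$ and $1\le j\le m$, define
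\[
p_{m,i}\triangleq\max\Big(\frac m{i-1},1\Big),\qquad Y_{m,j}\triangleq\prod_{i=j+1}^mD_{p_{m,i}}(Z_i).
\]
Each $Y_{m,j}$ has mean one and is independent of $\mathcal F_j$. The factor with index $i\le m$ occurs in exactly $i-1$ of these products, and $D_p(z)^{1/p}=ze^{g(1/p)}$. Hence
\[
\prod_{j=1}^mY_{m,j}^{1/m}=\prod_{i=2}^mZ_ie^{g((i-1)/m)}\ge e^{Bm-b}\prod_{i=1}^mZ_i,
\]
where we used $Z_1\le1$, the monotonicity of $g$, and $g(1)=b$. On $\{\mu=m\}$ we also have $\prod_{j\le m}X_j^{1/m}\ge e^{rn/m}$. So on this event
\begin{equation}
\label{eq:path}
M\le e^b\omega_m\prod_{j=1}^m(X_jY_{m,j})^{1/m},\qquad\omega_m\triangleq e^{-Bm-rn/m}.
\end{equation}
With $m_0\triangleq\sqrt{rn/B}$ and $\omega_*\triangleq e^{-2\sqrt{rBn}}$, we have
\begin{equation}
\label{eq:omega}
\omega_m=\omega_*e^{-B(m-m_0)^2/m},\qquad H(n)\asymp m_0^{-d-1}\omega_*.
\end{equation}
For any event $F$, H\"older's inequality applied to (\ref{eq:path}) gives
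\begin{equation}
\label{eq:holder}
\E[M\one_{\{\mu=m\}}\one_F]\le e^b\omega_m\prod_{l=1}^m\big(\E[X_lY_{m,l}\one_F]\big)^{1/m}.
\end{equation}
Each expectation on the right is at most $\E[X_l]\lesssim S$.

\emph{Step 2: Negligible events.} Let $\mathcal M$ be the set of integers in $[m_0/2,2m_0]$. For $m\notin\mathcal M$ we have $\omega_m\le\omega_*e^{-Bm_0/2}$. Since $\mu\le n+1$, (\ref{eq:holder}) shows that the event $\{\mu\notin\mathcal M\}$ contributes
\[
\lesssim ne^{-Bm_0/2}\omega_*S\lesssim H(n)S
\]
to $\E[M]$.

Let $G_j\in\mathcal F_j$ be the event that the average of $Z_i$ over $j/2<i\le j$ is at least $q+\eta$. Hoeffding's inequality \cite{Hoeffding} states that an average of $N$ independent variables in $[0,1]$ deviates from its mean by $\eta$ or more, in a given direction, with probability at most $e^{-2N\eta^2}$. We apply it under the original law, and under the tilted laws using Lemma \ref{lem:Z}(iii). This gives
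\begin{equation}
\label{eq:hoeff}
\Pb(G_j)\le e^{-\eta^2j},\qquad\E[X_lY_{m,l}\one_{G_j^c}]\le e^{-\eta^2j}\E[X_l]\quad\text{for }l\le j/2,\ j\le m.
\end{equation}
Put $j_0\triangleq m_0^{2/3}$. For $m\in\mathcal M$ and $j_0\le j\le m$, (\ref{eq:holder}) and (\ref{eq:hoeff}) give
\[
\E[M\one_{\{\mu=m\}}\one_{G_j^c}]\lesssim\omega_*Se^{-\eta^2j\lfloor j/2\rfloor/m}\le\omega_*Se^{-\eta^2m_0^{1/3}/6}.
\]
There are at most $4m_0^2$ such pairs $(m,j)$, so their total contribution is also $\lesssim H(n)S$.

\emph{Step 3: The main term.} It remains to consider the events
\[
F_m\triangleq\{\mu=m\}\cap\bigcap_{j_0\le j\le m}G_j,\qquad m\in\mathcal M.
\]
Put $\tilde X_j\triangleq X_j$ for $j<j_0$, and $\tilde X_j\triangleq j^dX_j\one_{G_j}$ for $j\ge j_0$. Let $\delta\triangleq\eta^2/(2r)$. Splitting according to whether $\ell_j\ge\delta j$, we obtain for $j\ge j_0$ that
\[
\E[\tilde X_j]\le\delta^{-d}\E[\ell_j^dX_j]+j^de^{r\delta j}\Pb(G_j)\le\delta^{-d}\E[\ell_j^dX_j]+j^de^{-\eta^2j/2}.
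\]
By (\ref{eq:budget}) and $S\ge h(0)$,
\begin{equation}
\label{eq:budget2}
\sum_j\E[\tilde X_j]\lesssim S.
\end{equation}
For $m\in\mathcal M$ we have $(\prod_{j_0\le j\le m}j)^{1/m}\ge(m!/j_0^{j_0})^{1/m}\gtrsim m_0$. Hence (\ref{eq:path}) and the inequality of arithmetic and geometric means give, on $F_m$,
\[
M\lesssim m_0^{-d}\omega_m\prod_{j=1}^m(\tilde X_jY_{m,j})^{1/m}\lesssim m_0^{-d-1}\omega_m\sum_{j=1}^m\tilde X_jY_{m,j}.
\]
Define $\tilde Y_{m,j}\triangleq\prod_{j<i\le2m_0}D_{p_{m,i}}(Z_i)$ for all $m\in\mathcal M$ and $j\le2m_0$. Since $\{\mu=m\}\in\mathcal F_m$, and the additional factors have mean one and are independent of $\mathcal F_m$, we have
\[
\E[\one_{\{\mu=m\}}\tilde X_jY_{m,j}]=\E[\one_{\{\mu=m\}}\tilde X_j\tilde Y_{m,j}]\quad\text{for }j\le m.
\]
The events $\{\mu=m\}$ are disjoint, and the family $(\tilde Y_{m,j})_{m\in\mathcal M}$ is independent of $\tilde X_j$. Therefore
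\begin{equation}
\label{eq:main}
\sum_{m\in\mathcal M}\E[M\one_{F_m}]\lesssim m_0^{-d-1}\sum_{j\le2m_0}\E[\tilde X_j]\;\E\Big[\max_{m\in\mathcal M}\omega_m\tilde Y_{m,j}\Big].
\end{equation}

\emph{Step 4: The expected maximum.} Let $m,m+1\in\mathcal M$, $p=p_{m,i}$ and $p'=p_{m+1,i}$. Then $p\le p'\le(1+1/m)p$. By Taylor's theorem and Lemma \ref{lem:Z}(i), the relative entropy of the $p$-tilted law with respect to the $p'$-tilted law is
\[
\psi(p')-\psi(p)-(p'-p)\psi'(p)\le\frac1{2\lambda^2m^2}.
\]
Now $\tilde Y_{m,j}$ and $\tilde Y_{m+1,j}$ are the densities of products of at most $2m_0$ such laws. The relative entropy of these products is therefore $O(1/m_0)$. By Pinsker's inequality, the $L^1$ distance between two densities is at most the square root of twice their relative entropy, so
\[
\E|\tilde Y_{m+1,j}-\tilde Y_{m,j}|\lesssim m_0^{-1/2}.
\]
Divide $\mathcal M$ into consecutive groups of $\lceil\sqrt{m_0}\rceil$ integers, the last possibly shorter. Within a group, the maximum of $\tilde Y_{m,j}$ is at most its first value plus the sum of its absolute increments, and so has expectation $O(1)$. On $\mathcal M$, (\ref{eq:omega}) gives $\omega_m\le\omega_*e^{-B(m-m_0)^2/(2m_0)}$, so the maxima of $\omega_m$ over the groups sum to $O(\omega_*)$. Thus
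\[
\E\Big[\max_{m\in\mathcal M}\omega_m\tilde Y_{m,j}\Big]\lesssim\omega_*.
\]
Together with (\ref{eq:budget2}), this shows that (\ref{eq:main}) is $\lesssim m_0^{-d-1}\omega_*S\asymp H(n)S$, which completes the proof.

\subsection{Proof of Lemma \ref{lem:lower}}
\label{app:lower}
\emph{Step 1: The policy.} Let $m_0\triangleq\sqrt{rK/B}$ and $m\triangleq\lfloor m_0-\kappa\sqrt{m_0}\rfloor$, where the constant $\kappa>0$ is fixed in Step 3 and $K$ is large. Use the cycles starting from $s=0$. For $1\le i,j\le2m$ define
\[
p_i\triangleq\max(m/i,1),\qquad\xi_i\triangleq\log D_{p_i}(Z_i),\qquad\zeta_j\triangleq mg(0)+\sqrt m+\sum_{i<j}\xi_i,
\]
where $\log0=-\infty$. The scheduler knows $\zeta_j$ at the start of cycle $j$.

In cycle $j\le2m$, the policy $\pi_K$ stays silent for $t_j\triangleq\max(0,\lceil\zeta_j/r\rceil)$ steps, and then transmits until a packet is delivered. After cycle $2m$ it always transmits.

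\emph{Step 2: Its cost.} By Lemma \ref{lem:Z}(i) the $\xi_i$ are bounded above by a constant, so $t_j=O(m)$ surely. Since $\E[e^{\xi_i}]=1$, we have
\[
\E[e^{rt_j}]\le1+e^r\E[e^{\zeta_j}]\lesssim e^{\zeta_1}.
\]
Cycle $j$ has length $t_j+N_j\le(t_j+1)N_j$, and $N_j$ is independent of $t_j$. Also $\E[N_j^de^{rN_j}]<\infty$, because $(1-\lambda)e^r<1$. By (\ref{eq:h}),
\[
\E\Big[\sum_{k=T_{j-1}}^{T_j-1}h(a_k)\Big]\lesssim\E\big[(t_j+N_j)^de^{r(t_j+N_j)}\big]\lesssim m^de^{\zeta_1}.
\]
For $k\ge T_{2m}$ we have $a_k=a_k^\circ$. Hence $\Delta\le\Lambda_K\triangleq c_0m^{d+1}e^{\zeta_1}$ for a constant $c_0\ge1$. For large $K$ we have $\Lambda_K\ge e^{\sqrt m}\ge K^2$. As $m\asymp\sqrt K$, it remains to show that
\begin{equation}
\label{eq:goal}
\Pb(a_{e,K}=K)\gtrsim e^{\zeta_1-2\sqrt{rBK}}.
\end{equation}

\emph{Step 3: Change of measure.} Let $\tilde\Pb$ have density $\prod_{i\le2m}D_{p_i}(Z_i)$ relative to $\Pb$. Under $\tilde\Pb$ the $\xi_i$ are finite and independent, with means $g'(1/p_i)\ge0$ and variances $p_i^2\psi''(p_i)\le\lambda^{-2}$. Since $g'$ is bounded and monotone, comparing sums with integrals gives
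\[
\tilde\E[\zeta_j]=m\,g\Big(\frac{j-1}m\Big)+\sqrt m+O(1),\qquad1\le j\le m+1.
\]
For larger $j$, $\tilde\E[\zeta_j]$ is nondecreasing. By Kolmogorov's maximal inequality, the event
\[
G\triangleq\Big\{\max_{j\le2m}|\zeta_j-\tilde\E[\zeta_j]|\le2\sqrt m/\lambda\Big\}
\]
has $\tilde\Pb(G)\ge1/2$. Put $\bar\zeta\triangleq\frac1m\sum_{j=1}^m\zeta_j$. There is then a constant $c_1$, not depending on $\kappa$, such that on $G$
\begin{equation}
\label{eq:good}
|\bar\zeta-Bm|\le c_1\sqrt m,\qquad\zeta_j\ge bm-c_1\sqrt m\quad\text{for }m<j\le2m.
\end{equation}
Take $\kappa=c_1/(2B)$. The quantity $rK/m-Bm=B(m_0-m)(m_0+m)/m$ is at least $2B\kappa\sqrt{m_0}\ge c_1\sqrt m$, and is $O(\sqrt m)$. So on $G$, the variable $W\triangleq rK/m-\bar\zeta$ satisfies $0\le W\lesssim\sqrt m$.

Let $\tau$ be the least $j\in[m,2m]$ with $\zeta_1+\cdots+\zeta_j\ge rK$, and let $\tau=\infty$ if there is none. This is a stopping time. The sum of the first $m$ terms is $rK-mW$. Hence, on $G$ and for large $K$, (\ref{eq:good}) gives $\tau\le2m$ and
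\begin{equation}
\label{eq:tau}
\tau-m\le\Big\lceil\frac{mW}{bm-c_1\sqrt m}\Big\rceil=\frac Wb+O(1).
\end{equation}

\emph{Step 4: The probability that nothing is overheard.} If $\tau\le2m$ then $T_\tau>K$, because $rt_j\ge\zeta_j$. Therefore
\begin{equation}
\label{eq:com}
\Pb(a_{e,K}=K)\ge\E\Big[\one_{\{\tau\le2m\}}\prod_{i\le\tau}Z_i\Big]=\tilde\E\Big[\one_{\{\tau\le2m\}}\exp\sum_{i\le\tau}(\log Z_i-\xi_i)\Big].
\end{equation}
For $i\le m$ we have $\log Z_i=(i/m)\xi_i-g(i/m)$, and for $i>m$ we have $\log Z_i=\xi_i-b$. Moreover,
\[
\sum_{i\le m}(1-i/m)\xi_i=\bar\zeta-\zeta_1,\qquad\sum_{i\le m}g(i/m)\le Bm+b.
\]
Using (\ref{eq:tau}), we obtain on $G$ that
\begin{align*}
\sum_{i\le\tau}(\log Z_i-\xi_i)&\ge\zeta_1-\bar\zeta-Bm-W-O(1)\\
&=\zeta_1-Bm-rK/m-O(1)\\
&=\zeta_1-2\sqrt{rBK}-B(m-m_0)^2/m-O(1).
\end{align*}
Since $(m-m_0)^2/m=O(1)$ and $\tilde\Pb(G)\ge1/2$, inequality (\ref{eq:com}) gives (\ref{eq:goal}).

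All constants in this proof depend on $\lambda_e$ only through upper bounds on $b$, $1/b$, $B$ and $1/B$. These quantities are bounded on compact subsets of $(0,1)$, which gives the stated uniformity.

\subsection{Proof of Theorem \ref{thm:parabola}}
\label{app:parabola}
Under (\ref{eq:parabola}), $(a_k,a_{e,k})$ is a time homogeneous Markov chain. Both ages increase by one at each silent step, so every silent period ends and the policy transmits infinitely often. Recall that $Z_j=I_j$, and note that $r\sigma^2/2=b$.

\emph{Step 1: The eavesdropper's age.} We show that there is a $\theta_0$ such that, uniformly in $\theta\ge\theta_0$, $k$ and $n\ge1$,
\begin{equation}
\label{eq:tail}
\Pb(a_{e,k}=n)\lesssim n^{-d/2-2}e^{-r\sigma\sqrt n}.
\end{equation}
The event $a_{e,k}=n$ requires $a_{e,k-n}=0$. By the Markov property, it suffices to take $k=n$, with $a_{e,0}=0$ and $a_0$ arbitrary.

Use the cycles from $s=0$, and put $\chi_j\triangleq\sqrt{T_j+(\theta_0/\sigma)^2}$. Suppose that $Z_1=\cdots=Z_j=1$. Then $a_{e,l}=l$ for $l\le T_j$, and every silent time $l$ in cycle $j$ satisfies
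\[
l-1-T_{j-1}\le a_{l-1}<\sigma\chi_j-\theta_0.
\]
Since $\sigma\chi_j\ge\theta_0$, the cycle has at most $\sigma\chi_j-\theta_0+1$ silent steps. Its length is $\chi_j^2-\chi_{j-1}^2$. With $N_j'\triangleq N_j+1+\sigma^2/4$, it follows that $(\chi_j-\sigma/2)^2\le\chi_{j-1}^2+N_j'-\theta_0$. By concavity of the square root,
\[
\chi_j-\chi_{j-1}\le\frac\sigma2+\frac{N_j'-\theta_0}{2\chi_{j-1}}.
\]

Let $\alpha\triangleq d+4$ and $\varphi(\chi)\triangleq r\sigma\chi+\alpha\log\chi$. If $\theta_0\ge\alpha/r$, then $r\sigma\le\varphi'(\chi_{j-1})\le2r\sigma$. Concavity of $\varphi$ then gives
\[
\varphi(\chi_j)-\varphi(\chi_{j-1})\le b+\frac{r\sigma}{\chi_{j-1}}\Big(N_j'+\frac\alpha{2r}-\frac{\theta_0}2\Big).
\]
Given $Z_j=1$, the variable $N_j$ is geometric. So there is a constant $c$ with $\E[e^{tN_j'}\mid Z_j=1]\le e^{ct}$ for all sufficiently small $t\ge0$. We use this with $t=r\sigma/\chi_{j-1}\le r\sigma^2/\theta_0$. Choose $\theta_0$ large enough for the bound to apply and for $\theta_0\ge2c+\alpha/r$ to hold. Since $qe^b=1$, the process $e^{\varphi(\chi_j)}Z_1\cdots Z_j$ is then a supermartingale.

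Stop it at the bounded time $\mu=\min\{j:T_j>n\}$, for which $\chi_\mu\ge\sqrt n$. By (\ref{eq:miss}),
\[
q\,\Pb(a_{e,n}=n)\le e^{\varphi(\theta_0/\sigma)-\varphi(\sqrt n)},
\]
which is (\ref{eq:tail}).

\emph{Step 2: The remote estimator's error.} If $\nu_{l+1}=0$ and $a_{e,l}=n$, then $n\ge1$ and $a_l<\sigma\sqrt n-\theta$. By (\ref{eq:h}) and (\ref{eq:tail}),
\[
\E[h(a_l)\one_{\{\nu_{l+1}=0\}}]\lesssim\sum_{n\ge1}n^{d/2}e^{r\sigma\sqrt n-r\theta}\,\Pb(a_{e,l}=n)\lesssim e^{-r\theta}.
\]
If $a_k\ne a_k^\circ$, there has been a silent step since the last delivery, or since time $0$ if there has been no delivery. Let $k-i$ be the last silent step. Then $\gamma_{k-i+1}=\cdots=\gamma_k=0$ and $a_k=a_{k-i-1}+i+1$. For fixed $i$, these values of $\gamma$ are independent of $(a_{k-i-1},\nu_{k-i})$. Also $h(a+i+1)\lesssim h(a)h(i)$ by (\ref{eq:h}). Hence
\[
\E[h(a_k)-h(a_k^\circ)]\lesssim e^{-r\theta}\sum_{i\ge0}(1-\lambda)^ih(i)\lesssim e^{-r\theta}.
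\]
This proves the first claim. The upper bound on $J_e(K)$ then follows from Theorem \ref{thm:finite}(i).

\emph{Step 3: The lower bound on $J_e(K)$.} Constants may now depend on $\theta$. Start from $a_0=a_{e,0}=0$, and suppose that $Z_1=\cdots=Z_j=1$, an event of probability $e^{-bj}$. For $i\le j$ the sensor transmits at time $T_i$, so $T_i-T_{i-1}-1\ge\sigma\sqrt{T_i-1}-\theta$. Thus
\[
\sqrt{T_i}-\sqrt{T_{i-1}}\ge\frac{T_i-T_{i-1}}{2\sqrt{T_i}}\ge\frac\sigma2-\frac{\sigma+\theta}{2\sqrt{T_i}}.
\]
Summing and using $T_i\ge i$ gives $\sqrt{T_i}\ge\sigma i/2-O(\sqrt i)$, and hence $\sqrt{T_i}\gtrsim i$. Summing again with this improved bound gives $\sqrt{T_j}\ge\sigma j/2-O(\log(j+1))$.

There is therefore a deterministic $j=2\sqrt K/\sigma+O(\log K)$ for which $Z_1=\cdots=Z_j=1$ implies $T_j\ge K$, and so $a_{e,K}=K$. Since $2b/\sigma=\sqrt{2rb}$,
\[
\Pb(a_{e,K}=K)\ge e^{-\sqrt{2rbK}-O(\log K)}.
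\]
The result follows from (\ref{eq:h}) and (\ref{eq:Jelower}).

\end{appendix}

\end{document}
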